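# Simple Anonymous Independent Reward Schemes: Three Linear Pieces and the Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a simple reward function can approximate the optimal anonymous independent reward scheme (AIRS). We use the model of Chen, Tang, Wang, Xiao and Yang: costs are convex and of product form, the type distribution is known, the budget holds in expectation, and the platform breaks ties. In this model, linear schemes have the tight ratio $1/2$. We prove that a continuous scheme with two rates and three linear pieces always obtains $1-1/e$ of the optimal AIRS, and even of the first best. We then show that no class of nondecreasing schemes with finite pseudo-dimension guarantees a larger fraction of the optimal AIRS. In particular, the ratio of nondecreasing $k$-piece schemes is exactly $1-1/e$ for every $k\ge3$. With two pieces it is strictly smaller. Finally, without the product form, every AIRS can fall below $1-1/e$ of the first best.

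## 1 Introduction

A content platform that pays its creators has to publish a rule that they can understand. Such rules usually consist of a rate per view, a few thresholds and perhaps a bonus. We study how much a platform with a fixed budget loses by using a rule of this kind.

Chen et al. [1] model a published rule as an *anonymous independent reward scheme* (AIRS). This is a single function from an agent's quality to her reward. An agent of type $t$ produces quality $x$ at cost $c(x)h(t)$, with $c$ convex, and the platform maximizes total quality. They analyze two extremes. The optimal AIRS is a step function that may need a step for each of the $m$ types. The best linear scheme has one parameter and obtains half of the optimum in the worst case.

We ask what lies between these extremes. One might expect the ratio of schemes with $k$ linear pieces to tend to $1$ as $k$ grows. In fact it stops improving at $k=3$. The table gives the worst-case ratios to the optimal AIRS in the model of [1].

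| Class of nondecreasing schemes | Ratio |
|---|---|
| Linear | $1/2$ [1] |
| Two pieces, jumps allowed | at most $1/(1+e^{-1/2})<0.623$ |
| Three pieces, continuous, two rates | exactly $1-1/e\approx0.632$ |
| $k$ pieces, for any fixed $k\ge3$ | exactly $1-1/e$ |
| Any class of finite pseudo-dimension | at most $1-1/e$ |

We describe the model in Section 2. In Section 3 we study *one-bracket schemes*, which pay one marginal rate on an interval of qualities and another rate elsewhere. The main step shows that a lottery over two linear schemes can be replaced by a deterministic one-bracket scheme. The replacement has the same two rates, the same expenditure and at least the same total quality. The resulting guarantee holds against the first best, so it also holds against personalized, randomized and rank-based schemes.

In Section 4 we prove the matching impossibility results. To guarantee $1-1/e+\epsilon$ with $m$ types, a class of nondecreasing schemes needs pseudo-dimension $\Omega(\epsilon^3m)$. Pseudo-dimension $O(m)$ already suffices for exact optimality. In Section 5 we show that the first-best guarantee fails if the product form is weakened to single crossing.

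### 1.1 Related Work

The constant $1-1/e$ comes from budget-feasible procurement. Anari, Goel and Nikzad [2] prove that it is the optimal ratio to the first best in large markets where each seller has one item, possibly divisible at linear cost. Our random price in Lemma 1 is their allocation rule read as a distribution. Our cost distribution in Theorem 3 is a discrete version of their hard instance. Their impossibility result concerns the loss from private costs. Ours compares two classes of schemes that face the same incentive constraints and know the same distribution.

Lotteries over two prices arise from ironing [3]. They are used under a budget by Balkanski and Hartline [4] and by Rubinstein and Zhao [5]. For a divisible item with linear cost, such a lottery is already a two-piece tariff, since probabilities can be read as quantities. For a general convex cost, one can still remove randomness by averaging, as [1] does for mixed strategies, but averaging gives no bound on the number of pieces. Theorem 1 provides this bound. Strausz [6] studies when deterministic mechanisms match stochastic ones, without a limit on their complexity.

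Piecewise linear schedules are classical in nonlinear pricing [7] and taxation [8]. In a pricing model with budgeted buyers, Jin and Li [9] show that the worst-case loss from using $L$ prices vanishes at rate $1/L$. In our model the corresponding loss does not vanish. Bergemann, Heumann and Morris [10] and Anagnostides et al. [11] analyze simple payment rules for a designer who does not know the cost distribution. We take pseudo-dimension as a measure of simplicity from Morgenstern and Roughgarden [12]. Placing types at geometrically separated scales is a standard device in pricing lower bounds; see, for example, [13].

## 2 Preliminaries

There are $m$ types and a budget $B>0$. Type $j\in[m]$ has mass $f_j>0$, the expected number of agents of that type. It produces quality $x\ge0$ at cost $h_jc(x)$. Here $h_1>\dots>h_m>0$, and $c$ is convex and strictly increasing with $c(0)=0$. Multiplying the masses and the budget by a common factor changes no ratio, so we do not normalize the masses.

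An AIRS is a function $R:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. An *outcome* of $R$ is a profile $(x_j)$ in which $x_j$ maximizes $R(x)-h_jc(x)$. The outcome is *feasible* if $\sum_jf_jR(x_j)\le B$, and its *gross product* is $\sum_jf_jx_j$.

As in [1], the platform chooses among best responses. For a class $\mathcal R$ of schemes, $\mathrm{OPT}(\mathcal R)$ is the supremum of the gross product over feasible outcomes of schemes in $\mathcal R$, or $0$ if there are none. We write $\mathrm{OPT}$ when $\mathcal R$ contains every AIRS. Mixed strategies do not increase $\mathrm{OPT}$ [1, Lemma 2]. The *ratio* of $\mathcal R$ is the infimum of $\mathrm{OPT}(\mathcal R)/\mathrm{OPT}$ over all instances.

The *first best* is
$$\mathrm{FB}=\max\Big\{\sum_jf_jx_j:\ \sum_jf_jh_jc(x_j)\le B\Big\}.$$
It bounds the expected gross product in every equilibrium of every scheme with nonnegative rewards and expected expenditure at most $B$. Indeed, each agent can produce nothing, so the expected total cost is at most $B$. Replacing each type's quality by its mean does not increase this cost. In particular, $\mathrm{OPT}\le\mathrm{FB}$.

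**Definition 1.** A *$k$-piece scheme* is a nondecreasing AIRS that is affine on each of at most $k$ intervals partitioning $\mathbb R_{\ge0}$. A *one-bracket scheme* is a continuous AIRS with $R(0)=0$ that has one nonnegative slope on an interval and one nonnegative slope outside it.

**Definition 2.** The *pseudo-dimension* of $\mathcal R$ is the VC dimension of the family of sets $\{(x,t):R(x)\ge t\}$, $R\in\mathcal R$.

Throughout, $\rho=1-1/e$ and $u_+=\max\{u,0\}$.

## 3 The One-Bracket Reward Scheme

Fix $M$ such that $f_jh_jc(M)>B$ for all $j$. We restrict qualities to $[0,M]$, and remove this restriction at the end of the proof of Theorem 1.

For a price $p\ge0$ and any real $h>0$, let $x_p(h)$ be the largest maximizer of $px-hc(x)$ on $[0,M]$. It is nondecreasing in $p$ and nonincreasing in $h$. The linear scheme with price $p$ yields gross product $S(p)=\sum_jf_jx_p(h_j)$ and spends $pS(p)$.

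### 3.1 A Lottery over Two Prices

We first adapt the argument of [2] to convex costs.

**Lemma 1.** *There are prices $0\le p\le q$ and $\theta\in[0,1]$ such that*
$$(1-\theta)\,pS(p)+\theta\, qS(q)=B \tag{1}$$
*and $(1-\theta)S(p)+\theta S(q)\ge\rho\,\mathrm{FB}$.*

*Proof.* Let $U(p)=\sum_jf_j\max_{x\in[0,M]}(px-h_jc(x))$. This function is convex, vanishes at $0$ and has subgradient $S(p)$. Hence $U(p)=\int_0^pS$. The first-best qualities lie in $[0,M]$, so $U(p)\ge p\,\mathrm{FB}-B$.

Let $Z$ have density $1/(1-z)$ on $[0,\rho]$. Since $S$ is bounded and monotone, $\mathbb E[vZ\,S(vZ)]$ is continuous in $v>0$. It tends to $0$ as $v\to0$ and to infinity as $v\to\infty$. Choose $v$ so that it equals $B$. Then
$$v\,\mathbb E[S(vZ)]-B=v\int_0^\rho S(vz)\,dz=U(\rho v)\ge\rho v\,\mathrm{FB}-B .$$
Thus the random price $vZ$ spends $B$ and yields at least $\rho\,\mathrm{FB}$ in expectation.

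The mean of a bounded random vector in the plane is a finite convex combination of its values. So some lottery over finitely many prices has the same expenditure and gross product. Maximize the gross product over lotteries on these prices that spend exactly $B$. This linear program has two equality constraints, so an optimal vertex uses at most two prices. ∎

### 3.2 Removing the Lottery

Fix $p<q$, and write $a=x_p$ and $b=x_q$. We call a map from $h>0$ to $[0,M]$ a *schedule*. Our plan is to move continuously from schedule $a$ to schedule $b$ using only one-bracket schemes, while always doing at least as well as the lottery with the same expenditure.

For $K\in[0,M]$, let
$$z_K(h)=\operatorname{median}\{a(h),K,b(h)\}.$$
This is a best response to the concave scheme with slope $q$ below $K$ and slope $p$ above $K$. Note that $z_0=a$ and $z_M=b$. The next lemma joins two such schedules.

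**Lemma 2.** *Let $\tau>0$ and $0\le K_1\le K_2\le M$, with $K_1\le b(\tau)$ and $K_2\ge a(\tau)$. Define*
$$x(h)=\begin{cases}z_{K_2}(h),&h\le\tau,\\ z_{K_1}(h),&h>\tau.\end{cases}\tag{2}$$
*For $s\in[K_1,K_2]$, let $R$ be the continuous function with $R(0)=0$ and slopes $q,p,q,p$ on $[0,K_1]$, $[K_1,s]$, $[s,K_2]$, $[K_2,M]$. For some choice of $s$, the quality $x(h)$ is a best response to $R$ on $[0,M]$ for every $h>0$. The expenditure is then*
$$P(x)=\sum_jf_j\Big(h_jc(x(h_j))+\int_{h_j}^\infty c(x(h))\,dh\Big).\tag{3}$$

*Proof.* Put $y_i=z_{K_i}(\tau)$ for $i=1,2$. Then $K_1\le y_1\le y_2\le K_2$, and both points lie in $[a(\tau),b(\tau)]$. On this interval, $py-\tau c(y)$ is nonincreasing and $qy-\tau c(y)$ is nondecreasing. Therefore
$$p(y_2-y_1)\le\tau\big(c(y_2)-c(y_1)\big)\le q(y_2-y_1).$$
Choose $s\in[y_1,y_2]$ so that the middle term equals $p(s-y_1)+q(y_2-s)$.

Every agent's utility is concave on $[0,s]$ and on $[s,M]$. It is maximized on the first interval at $\min\{z_{K_1}(h),s\}$, and on the second at $\max\{z_{K_2}(h),s\}$. For $h=\tau$ these points are $y_1$ and $y_2$. They give equal utility by the choice of $s$, so both are optimal on $[0,M]$.

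An agent with $h\le\tau$ therefore weakly prefers $y_2$ to every lower quality. So her maximum on $[s,M]$ is global, and it is attained at $z_{K_2}(h)\ge y_2\ge s$. Likewise, an agent with $h>\tau$ weakly prefers $y_1$ to every higher quality, and $z_{K_1}(h)\le y_1\le s$ is optimal for her.

Finally, $u(h)=\max_{y\in[0,M]}(R(y)-hc(y))$ is convex with subgradient $-c(x(h))$, and it tends to $0$ as $h\to\infty$. Hence $u(h)=\int_h^\infty c(x(t))\,dt$, which gives (3). ∎

When $K_1=0$ or $K_2=M$, the scheme in Lemma 2 has one bracket. It remains to choose $\tau$.

**Theorem 1.** *Suppose that $0\le p\le q$ and $\theta\in[0,1]$ satisfy (1). Then some one-bracket scheme with rates $p$ and $q$ has an outcome that spends exactly $B$ and has gross product at least $(1-\theta)S(p)+\theta S(q)$.*

*Proof.* If $p=q$, take the linear scheme and go to Step 4. Assume $p<q$. By (1) we have $S(q)>0$, so $P(b)=qS(q)>pS(p)=P(a)$. Write $V(x)=\sum_jf_jx(h_j)$, and set
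$$\lambda=\frac{V(b)-V(a)}{P(b)-P(a)}\ge0,\qquad L=V-\lambda P.$$
Then $L(a)=L(b)$.

*Step 1: choosing $\tau$.* Let $\Delta(h)=c(b(h))-c(a(h))\ge0$. Define a finite signed measure on $(0,\infty)$ by
$$\nu(A)=\sum_{j:\,h_j\in A}f_j\big(b(h_j)-a(h_j)-\lambda h_j\Delta(h_j)\big)-\lambda\sum_jf_j\int_{A\cap[h_j,\infty)}\Delta(h)\,dh .$$
This is the change in $L$ when $a$ is replaced by $b$ on $A$. In particular, $\nu((0,\infty))=0$.

Call a downward closed subset of $(0,\infty)$ an *initial segment*. If an initial segment contains some $h_j$, cutting it back to the largest such $h_j$ does not decrease its measure. If it contains none, its measure is $0$, the same as that of $(0,\infty)$. Hence there is $\tau\in\{h_1,\dots,h_m\}$ such that $I=(0,\tau]$ maximizes $\nu$ among all initial segments.

*Step 2: the path.* We move through the schedules (2) in two phases.

- In Phase 1, $K_1=0$, and $K_2$ rises from $a(\tau)$ to $M$.
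- In Phase 2, $K_2=M$, and $K_1$ rises from $0$ to $b(\tau)$.

The path starts at $a$ and ends at $b$. By Lemma 2, each schedule on it is induced by a one-bracket scheme. By dominated convergence, $P$ is continuous along the path. Since $P(a)\le B\le P(b)$, some schedule $x$ on the path has $P(x)=B$.

*Step 3: the gross product.* Let $K$ be the value of the moving parameter at $x$. Define
$$\omega_K(h)=\begin{cases}0,&K\le a(h),\\[2pt] \dfrac{c(K)-c(a(h))}{c(b(h))-c(a(h))},&a(h)<K<b(h),\\[6pt] 1,&\text{otherwise.}\end{cases}$$
This quantity is nonincreasing in each of $a(h)$ and $b(h)$, so it is nondecreasing in $h$. Thus $J_t=\{h:\omega_K(h)\le t\}$ is an initial segment for every $t$.

Let $\omega=\omega_K\mathbf 1_I$ in Phase 1, and $\omega=\mathbf 1_I+\omega_K\mathbf 1_{I^c}$ in Phase 2. In both phases, $c(x)=c(a)+\omega\Delta$ pointwise. Since $c$ is convex and strictly increasing, this implies $x\ge a+\omega(b-a)$. The expenditure (3) is linear in $c\circ x$, so
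$$L(x)-L(a)\ge\int\omega\,d\nu=\int_0^1\nu(\{\omega>t\})\,dt .$$
In Phase 1, the set $\{\omega>t\}$ is $I\setminus J_t$, which has measure $\nu(I)-\nu(I\cap J_t)$. In Phase 2, it is the complement of $J_t\setminus I$, which has measure $\nu(I)-\nu(I\cup J_t)$. Both quantities are nonnegative by the choice of $I$. Therefore
$$V(x)\ge L(a)+\lambda B=(1-\theta)V(a)+\theta V(b).$$

*Step 4: qualities above $M$.* Extend the scheme beyond $M$ at its rate $\gamma$ outside the bracket. This rate is $p$ in Phase 1 and in the linear case, and $q$ in Phase 2. Since $h_m\in I$, in every case $x_\gamma(h_m)\le x(h_m)$. Rewards cover costs and the expenditure is $B$, so $x(h_m)<M$.

The concave function $\gamma y-h_mc(y)$ thus attains its maximum over $[0,M]$ below $M$. It is therefore nonincreasing on $[M,\infty)$. The same holds with any $h_j\ge h_m$ in place of $h_m$. So no type gains by exceeding $M$. ∎

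Lemma 1 and Theorem 1 give our first main result.

**Theorem 2.** *In every instance of the model of Section 2, some one-bracket scheme has a feasible outcome with gross product at least $(1-1/e)\,\mathrm{FB}\ge(1-1/e)\,\mathrm{OPT}$.*

### 3.3 The Algorithm

The construction takes polynomial time when $c$ is given explicitly as a piecewise linear function. List the price $0$ and all products of some $h_j$ with a slope of $c$ on $[0,M]$.

Rounding a price down to this list preserves $S$ and does not raise the expenditure. Any unspent budget can be used by shifting probability to the highest listed price, at which every type produces $M$. So it suffices to consider listed prices. We obtain $p$, $q$ and $\theta$ from the upper convex hull of the corresponding points $(pS(p),S(p))$.

The schedules $a$ and $b$ are step functions, so we find $\tau$ by comparing $m$ finite sums. Along each phase, $P$ is piecewise linear in the moving parameter, with kinks only at breakpoints of $c$. We solve $P=B$, and then solve the linear equation for $s$ in Lemma 2.

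## 4 Limits of Simple Schemes

### 4.1 Staircase Instances

Both results of this section use instances in which each type works at its own scale. The optimal AIRS can then treat the types almost separately.

Given $m$ and $\delta\in(0,1]$, set $Q=2m/\delta$. Let $c$ have slope $Q$ on $[0,Q]$, slope $Q^j$ on $[Q^{j-1},Q^j]$ for $2\le j\le m$, and slope $Q^{m+1}$ beyond $Q^m$. For *unit costs* $\xi\in[\delta,1]^m$ and a budget $B\in[1,m]$, put
$$f_j=Q^{-j},\qquad h_j=\xi_jQ^{-j}.$$
The $h_j$ are strictly decreasing because $Q>1/\delta$. When type $j$ chooses quality $x$, we define its scaled effort, output and reward by
$$w_j=Q^{-2j}c(x),\qquad y_j=\min\{1,(Q^{-j}x-1/Q)_+\},\qquad r_j=Q^{-j}R(x).$$
Type $j$ maximizes $r_j-\xi_jw_j$, and the budget constraint reads $\sum_jr_j\le B$.

**Lemma 3.** *In a staircase instance:*

1. *$y_j\le w_j$ for every choice of quality.*
2. *Every feasible outcome has $x_j\le2Q^j$ for all $j$, and has gross product at most $1+\sum_jy_j$.*
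3. *If $J\subseteq[m]$ and $\sum_{j\in J}\xi_j\le B-1$, then $\mathrm{OPT}\ge|J|$.*

*Proof.* Part 1 follows from $c(x)\ge Q^j(x-Q^{j-1})_+$.

For part 2, the bound $c(x)\ge Q^{j+1}(x-Q^j)$ gives $Q^{-j}x_j\le1+w_j/Q$. Rewards cover costs, so $\sum_jw_j\le m/\delta=Q/2$. Hence $x_j\le2Q^j$. Considering $y_j<1$ and $y_j=1$ separately, we also get $f_jx_j\le y_j+(1+w_j)/Q$. The terms $(1+w_j)/Q$ sum to at most $1$.

For part 3 we use the step scheme of [1]. Let $x_0=0$. Let $x_j=Q^j$ for $j\in J$, and $x_j=x_{j-1}$ otherwise. For each $i\in J$, pay a bonus $h_i(c(x_i)-c(x_{i-1}))$ for reaching quality $x_i$. Moving from $x_{i-1}$ to $x_i$ changes the utility of type $j$ by $(h_i-h_j)(c(x_i)-c(x_{i-1}))$, so $x_j$ is a best response.

Bonus $i$ is at most $\xi_iQ^i$, and it is paid to mass at most $Q^{-i}\cdot Q/(Q-1)$. The expenditure is thus at most $(B-1)Q/(Q-1)\le B$. Each type in $J$ contributes $1$ to the gross product. ∎

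### 4.2 Classes of Finite Pseudo-Dimension

We now draw the unit costs at random. The optimal AIRS adapts to the draw, while a class of small dimension has too few distinct members to do so.

We use two standard facts. The Sauer–Shelah lemma [14] says that a family of VC dimension at most $d$ induces at most $(en/d)^d$ subsets of any $n\ge d$ points. Hoeffding's inequality [15] says that a sum of $m$ independent variables in $[0,1]$ exceeds its mean by more than $\epsilon m$ with probability at most $e^{-2\epsilon^2m}$.

**Theorem 3.** *Let $d\ge1$, $N\ge12$ and $m\ge N^3d$ be integers. For every class $\mathcal R$ of nondecreasing schemes with pseudo-dimension at most $d$, some instance with $m$ types satisfies*
$$\mathrm{OPT}(\mathcal R)\le(1-1/e+7/N)\,\mathrm{OPT}.$$
*The function $c$, the masses and the budget depend only on $m$ and $N$.*

*Proof.* Take $\delta=1/(N+1)$ and $B=m(1-2/e+3/N)$. Define the *levels* $\zeta_i=1-e^{-i/N}$ for $i\in[N]$. They lie in $[\delta,1]$. Draw the $\xi_j$ independently from the distribution on the levels whose distribution function satisfies $G(\zeta_i)=e^{i/N-1}$. Then
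$$G(\zeta_i)(1-\zeta_i)=1/e\quad\text{for all } i,\tag{4}$$
and
$$\mathbb E[1-\xi_j]=\frac{1+(N-1)\zeta_1}{e}\ge\frac2e-\frac1N.\tag{5}$$

*Patterns.* Let $\eta=N^{-2}$. For a given scheme, regard $r_j$ as a nondecreasing function of the effort $w$. The *pattern* of the scheme records whether $r_j(w)\ge t$, for all $j\in[m]$ and all multiples $w\in[0,N+1]$ and $t\in[0,1)$ of $\eta$. These are at most $2mN^5$ tests, and none depends on $\xi$. So $\mathcal R$ has at most $(2emN^5/d)^d$ patterns.

Fix a pattern $\sigma$, a type $j$ and a level $\zeta$. Consider all schemes in $\mathcal R$ with pattern $\sigma$, and all best responses of type $j$ to them when $\xi_j=\zeta$. Let $\Pi_j^\sigma(\zeta)\in[0,1]$ be the supremum of $(y_j-r_j)_+$ over these choices, or $0$ if there are none. We claim that
$$\mathbb E[\Pi_j^\sigma(\xi_j)]\le1/e+2/N.\tag{6}$$

*Proof of (6).* Let $s_1<\dots<s_n$ be the levels at which $\Pi_j^\sigma$ is positive. We may assume $n\ge1$. For each $l\in[n]$, pick any scheme in $\mathcal R$ with pattern $\sigma$ and any best response at unit cost $s_l$ whose scaled values $(w^l,y^l,r^l)$ satisfy $y^l>r^l$. The utility $u^l=r^l-s_lw^l$ is nonnegative. Hence $r^l<1$ and $w^l<N+1$.

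For $l<n$, round $w^{l+1}$ up and $r^{l+1}$ down to multiples of $\eta$. By monotonicity, scheme $l+1$ pays at least the rounded reward at the rounded effort. Scheme $l$ has the same pattern, so it does too. With Lemma 3(1), this gives
$$u^l\ge r^{l+1}-s_lw^{l+1}-2\eta\ge u^{l+1}+(s_{l+1}-s_l)y^{l+1}-2\eta .$$

Put $\pi^l=(1-s_l)y^l-u^l$, so that $\pi^l\ge y^l-r^l>0$. Set $\pi^{n+1}=y^{n+1}=0$. The last display and $u^n\ge0$ yield
$$\pi^l-\pi^{l+1}\le(1-s_l)(y^l-y^{l+1})+2\eta\qquad\text{for all }l\in[n].$$
With the convention $G(s_0)=0$, summation by parts and (4) give
$$\sum_l\Pr[\xi_j=s_l]\,(y^l-r^l)\le\sum_l\big(G(s_l)-G(s_{l-1})\big)\pi^l=\sum_lG(s_l)(\pi^l-\pi^{l+1})\le\frac{y^1}{e}+2N\eta .$$
Taking the supremum over our choices proves (6).

*The union bound.* By (5), (6) and Hoeffding's inequality, each of the inequalities
$$\sum_j\xi_j\le B-\frac mN,\qquad\sum_j\Pi_j^\sigma(\xi_j)\le m\Big(\frac1e+\frac3N\Big)\quad\text{(one for each }\sigma)$$
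fails with probability at most $e^{-2m/N^2}$. Write $\kappa=m/d\ge N^3$. There are at most $(4eN^5\kappa)^d$ inequalities. Moreover,
$$\ln(4eN^5\kappa)<2\kappa/N^2.$$
At $\kappa=N^3$ this reads $\ln(4e)+8\ln N<2N$, which holds for $N\ge12$, and the gap grows with $\kappa$. So some $\xi$ satisfies all the inequalities.

For this $\xi$, Lemma 3(3) gives $\mathrm{OPT}\ge m$. By Lemma 3(2), any feasible outcome of a scheme in $\mathcal R$ with pattern $\sigma$ has gross product at most
$$1+\sum_jr_j+\sum_j\Pi_j^\sigma(\xi_j)\le1+B+m\Big(\frac1e+\frac3N\Big)\le m\Big(\rho+\frac7N\Big).\qquad∎$$

**Corollary 1.** *The ratio of one-bracket schemes is exactly $1-1/e$. So is the ratio of $k$-piece schemes for every $k\ge3$.*

*Proof.* By Theorems 2 and 3, it suffices to show that $k$-piece schemes cannot shatter $3k$ points. Shattered points must have distinct first coordinates. Sort them into $k$ consecutive triples. Affine functions have pseudo-dimension $2$, so each triple has a labeling that no affine function realizes. Every $k$-piece scheme is affine across at least one triple, so none realizes all these labelings. ∎

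The optimal AIRS has at most $m+1$ pieces [1, Theorem 1]. So pseudo-dimension $3m+2$ suffices for ratio $1$ on instances with $m$ types. By Theorem 3, any fixed improvement over $1-1/e$ already requires dimension of the same order.

### 4.3 Two-Piece Schemes

We next show that the third piece is needed. We place expensive types between two blocks of cheap types. A two-piece scheme that attracts the expensive types must overpay one of the blocks.

**Theorem 4.** *The ratio of two-piece schemes is at most $1/(1+e^{-1/2})$, which is less than $1-1/e$.*

*Proof.* Let $\beta=e^{-1/2}$. Take a staircase instance with $m=4n$, $\delta=1/n$ and $B=(2-\beta)n$. The two *outer blocks* have unit costs
$$\xi_i=\xi_{3n+i}=\max\{1/n,\ 1-\beta n/i\},\qquad i\in[n].$$
The $2n$ *middle* types have unit cost $1$. The unit costs in each outer block sum to
$$n\int_\beta^1(1-\beta/t)\,dt+O(1)=n(1-3\beta/2)+O(1).$$
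So the set $J$ in Lemma 3(3) can contain both outer blocks and $2\beta n-O(1)$ middle types. Hence $\mathrm{OPT}\ge2(1+\beta)n-O(1)$.

Consider a feasible outcome of a scheme with slope $\alpha_1$ on $[0,K)$ and slope $\alpha_2$ on $(K,\infty)$. Call type $j$ *low* if $2Q^j<K$, and *high* if $K\le Q^{j-1}$. At most two types are neither. Write $\alpha(j)=\alpha_1$ for low types and $\alpha(j)=\alpha_2$ for high types.

Suppose that $j$ is low or high and that $y_j>0$. By Lemma 3(2), $Q^{j-1}<x_j\le2Q^j$. So $R$ is affine with slope $\alpha(j)$ on $(Q^{j-1},x_j]$. The marginal cost of type $j$ there is at least $\xi_j$, so optimality requires $\alpha(j)\ge\xi_j$. Since $R$ is nonnegative, we also have $r_j\ge\alpha(j)y_j$. Consequently, every low or high type satisfies
$$y_j-r_j\le(1-\alpha(j))_+\,\mathbf 1[\xi_j\le\alpha(j)].\tag{7}$$

If no low or high middle type has $y_j>0$, then $\sum_jy_j\le2n+2$.

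Suppose instead that some low middle type has $y_j>0$. Then $\alpha_1\ge1$, and the whole first block is low. The right side of (7) can then be positive only for high types in the last block, and only if $\alpha_2<1$. At most $\beta n/(1-\alpha_2)$ types in that block have $\xi_j\le\alpha_2$. Hence
$$\sum_jy_j\le B+\beta n+2=2n+2.$$
The case of a high middle type is symmetric.

By Lemma 3(2), the gross product is at most $2n+3$ in every case. Let $n\to\infty$. ∎

## 5 Beyond Product-Form Costs

Lemma 1 does not use the product form of the costs. Also, the proof of Theorem 2 remains valid if qualities are capped: take $M$ to be the cap and omit Step 4. The next example shows that the product form is needed to remove the lottery, even if arbitrarily complex schemes are allowed. Outcomes and $\mathrm{FB}$ are defined as before, with general costs in place of $h_jc$.

**Theorem 5.** *There is an instance with qualities in $[0,1]$ and finitely many types in which $\mathrm{OPT}<(1-1/e)\,\mathrm{FB}$. Its costs are convex and strictly increasing, and its marginal costs are strictly ordered across types.*

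*Proof.* For small $\epsilon>0$, define
$$\psi(x,t)=\Big(x-\frac12\Big)(t-1)+\frac{(t-\rho)^2}{2},\qquad\mu(x,t)=\Big(1-\frac{1/e+\epsilon\psi(x,t)}{t}\Big)_++\epsilon^2t .$$
On $[0,1]\times(0,1]$, the function $\mu$ is positive, nondecreasing in $x$ and strictly increasing in $t$. Type $i\in[n]$ has mass $1/n$ and marginal cost $\mu(x,i/n)$. Let $B$ be the total cost when every type produces quality $1$, so that $\mathrm{FB}=1$.

As $n\to\infty$, $B$ tends to $\iint\mu$. At $\epsilon=0$ this integral equals $1-2/e$, and its derivative in $\epsilon$ is
$$-\int_{1/e}^1\frac{(t-\rho)^2}{2t}\,dt<0.$$
So we can fix a small $\epsilon$ and a large $n$ with $B<1-2/e$.

Consider an outcome of any AIRS, with gross product $V$. The ordering of marginal costs gives $x_1\ge\dots\ge x_n$. Put $x_{n+1}=0$. Since type $i$ does not prefer $x_{i+1}$,
$$R(x_i)-R(x_{i+1})\ge\int_{x_{i+1}}^{x_i}\mu(x,i/n)\,dx .$$
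Let $T(x)=|\{i:x_i>x\}|/n$, so that $\int_0^1T=V$. Multiply the inequality for type $i$ by $i/n$ and sum. Using $R(0)\ge0$ and $1/e+\epsilon\psi>0$, we find that the expenditure is at least
$$\int_{\{T>0\}}T(x)\,\mu(x,T(x))\,dx\ge V-\frac1e-\epsilon\int_0^1\psi(x,T(x))\,dx .$$

Let $X$ and $X'$ be independent and uniform on $[0,1]$. The last integral equals
$$\operatorname{Cov}(X,T(X))+\tfrac12\operatorname{Var}T(X)+\tfrac12(V-\rho)^2 .$$
Since $T$ is nonincreasing with values in $[0,1]$,
$$-4\operatorname{Cov}(X,T(X))=\mathbb E|T(X)-T(X')|\ge\mathbb E\big[(T(X)-T(X'))^2\big]=2\operatorname{Var}T(X).$$
So the expenditure is at least $\phi(V)=V-1/e-\epsilon(V-\rho)^2/2$. The function $\phi$ is continuous and increasing on $[0,1]$, and $\phi(\rho)=1-2/e>B$. Hence $\mathrm{OPT}<\rho$. ∎

## 6 Conclusion

For convex product-form costs, adding one bracket to a linear scheme raises its worst-case ratio from $1/2$ to $1-1/e$. Among nondecreasing schemes, two pieces do not reach this ratio, and no class of finite pseudo-dimension exceeds it. Several questions remain. What is the exact ratio of two-piece schemes, which lies between $1/2$ and $1/(1+e^{-1/2})$? What fraction of the first best can an AIRS guarantee for arbitrary convex costs? For which fixed functions $c$ does the ratio of $k$-piece schemes tend to $1$?
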